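# On Fields, Slots, Identities, and the Elimination of Spatial Conjunction over Finite Binary Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuncak and Rinard showed that spatial conjunction, which splits the tuples of a relational structure, can be eliminated between formulas of quantifier depth one. They later showed that it yields an undecidable logic at depth two. We determine exactly which sets of first-order formulas admit its elimination. We work with finite structures and predicates of arity at most two. Our logics contain the boolean inclusions between relations, and are closed under boolean operations, renaming of predicates, and spatial conjunction.

Up to equivalence on all sufficiently large structures, first-order logic has exactly three maximal fragments of this kind. They group edges by source, by target, and by unordered pair of endpoints, and so correspond to the fields, slots, and identities of role analysis. All three lie within two-variable logic with counting and constants. A set of first-order formulas that fits into none of them generates a logic that is neither decidable nor first-order.

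The negative result does not depend on first-order definability. It holds for every isomorphism-invariant property that, at infinitely many domain sizes, is sensitive to all of three elementary edge moves.

**Keywords:** Spatial Conjunction, Records, Role Logic, Two-Variable Logic with Counting, Second-Order Quantifier Elimination

## 1 Introduction

In [11] Kuncak and Rinard describe records by formulas and concatenate them with the spatial conjunction $\circledast$ of separation logic. A structure satisfies $F_1\circledast F_2$ if its tuples can be divided into a model of $F_1$ and a model of $F_2$. Their central result eliminates $\circledast$ from first-order logic with counting when both operands have quantifier depth one. In [12] they show that operands of depth two suffice to simulate second-order logic.

These results leave open the question faced by the designer of a specification language. Which specifications can be combined freely, using boolean operations and $\circledast$, without losing first-order definability or decidability? We answer this question for finite structures with predicates of arity at most two. We assume that the language can rename predicates and state inclusions between boolean combinations of relations.

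**Three disciplines.** Quantifier depth is not the deciding feature. The formula "every object has at most one outgoing $f$-edge" has depth two, yet it generates a decidable logic in which $\circledast$ can be eliminated. The same is true of "every object has at most one incoming $f$-edge" and of "$f$ is symmetric". Each of these formulas groups edges in one way only. The three groupings match the three kinds of local constraints in role analysis [10], namely fields, slots, and identities. We show that on large structures there is no fourth possibility.

**Arbitrary properties.** To exclude a fourth possibility we must derive undecidability from a property about which we know almost nothing. Its models may exist only in rare sizes, and any two of them may differ in many tuples, so we cannot build gadgets out of them. We use the symmetries of the property instead. If it has a symmetry that moves few tuples and changes the set of endpoints of one of them, then it follows one of the three disciplines. Otherwise the logic can define the effect of exchanging two objects, and from this it can define a grid.

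**Contributions.** All results concern the setting just described.

1. We identify three fragments of first-order logic in which $\circledast$ can be eliminated effectively. Each contains the depth-one formulas (Theorem 5).
2. We prove that a finite set of isomorphism-invariant properties generates an undecidable logic whenever, at infinitely many sizes, it respects none of the three disciplines (Theorem 11).
3. We prove that a finite set of first-order formulas admits the elimination of $\circledast$ iff it generates a decidable logic, and iff it lies in one of the three fragments on all sufficiently large structures (Theorem 13).
4. For finite sets of formulas of two-variable logic with counting, we show that this criterion is decidable (Section 7.1).

**Outline.** Section 2 defines the logic generated by a set of properties. Sections 3 and 4 present the three fragments and the elimination of $\circledast$. Section 5 contains the undecidability theorem, which is the main technical result, and Section 6 derives the classification. Sections 7–9 contain remarks, related work, and conclusions. The longer proofs are in the Appendix.

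## 2 The Spatial Logic Generated by a Set of Properties

All domains $D$ are finite and nonempty. We use an infinite supply of binary predicate symbols and represent a unary predicate $A(x)$ as $A(x,x)$. We fix $p\ge0$ free variables $z_1,\dots,z_p$, called *parameters*, which denote distinct objects. Since $\circledast$ does not affect equalities, other patterns of equalities among free variables can be treated separately. Let $V$ be the set of the remaining objects. We call $n=|V|$ the *size* of an environment.

A *cell* is a pair in $D^2$. Its *content* is the set of symbols of the finite vocabulary under discussion that hold of it. There are three sorts of cells.

- The *core* of an environment consists of the contents of the cells $(z_i,z_j)$.
- The *label* of $x\in V$ consists of the contents of $(x,x)$, $(x,z_i)$, and $(z_i,x)$.
- A cell $(x,y)$ is *proper* if $x$ and $y$ are distinct elements of $V$.

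The *row* of $x$ is the set of proper cells with source $x$, and its *column* is the set of those with target $x$. For a proper cell $c=(x,y)$ we write $\bar c=(y,x)$ and call $\{c,\bar c\}$ a *link*. The content of a link is the unordered pair of the contents of its two cells.

An environment $e$ satisfies $F_1\circledast F_2$ if each relation of $e$ can be partitioned into two parts so that the first parts satisfy $F_1$ and the second parts satisfy $F_2$. The domain and the parameters are not split.

**Definition 1.** A *property* is an isomorphism-closed class of structures $(D,z_1,\dots,z_p,E_1,\dots,E_k)$ with binary relations $E_i$. For a set $\mathcal P$ of properties, the logic $\mathrm{SL}(\mathcal P)$ has the syntax

$$F::=P(f_1,\dots,f_k)\ \mid\ [[B]]\ \mid\ \neg F\ \mid\ F\wedge F\ \mid\ F\circledast F .$$

Here $P\in\mathcal P$, the $f_i$ are arbitrary predicate symbols, $B$ is a boolean combination of atoms $f(x,y)$, and $[[B]]$ means $\forall x\forall y.B$.

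A *spatial fragment* is a set of first-order formulas, with free variables among the parameters, that up to equivalence contains every $[[B]]$ and is closed under substitution of predicate symbols, $\neg$, $\wedge$, and $\circledast$.

The formulas $[[B]]$ include the unit $\mathsf{emp}$ of $\circledast$. We identify a first-order formula with the property that it defines. Two formulas are *eventually equivalent* if they agree on all environments of sufficiently large size.

**Quantifying over cells.** A *cell formula* is a monadic second-order formula over the set $D^2$, with atoms $X\subseteq Y$ and $P(X_1,\dots,X_k)$ for $P\in\mathcal P$. Variables for single cells are represented by singleton sets. A cell formula has no direct access to the endpoints of a cell. The next lemma is the simulation of quantifiers from [12, Section 4].

**Lemma 2.** *Every cell formula $G$ can be translated effectively into a formula of $\mathrm{SL}(\mathcal P)$ that agrees with $G$ whenever the symbols used as bound variables of $G$ denote $D^2$.*

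*Proof.* Make the bound variables distinct from each other and from the free variables. Write inclusions in the form $[[B]]$. Recursively replace $\exists X.H$ by $[[\bigwedge_{f\ne X}\neg f(x,y)]]\circledast H$, where $f$ ranges over the symbols of $G$. When $X$ is full, the left operand removes an arbitrary subset of $X$ and nothing else. ∎

## 3 Field, Slot, and Identity Formulas

Figure 1 defines three classes of formulas. The notation $\mathrm{Bool}(\dots)$ stands for a boolean combination of formulas of the listed forms. The variable $x$ ranges over $V$, and $y$ ranges over $V\setminus\{x\}$. The quantifier $\exists^{\ge i}(x,y)$ counts pairs.

$$
\begin{array}{rcl}
\mathit{core}&::=&f(z_i,z_j)\\
\mathit{label}&::=&f(x,x)\ \mid\ f(x,z_i)\ \mid\ f(z_i,x)\\[4pt]
\text{field}&::=&\mathrm{Bool}\big(\mathit{core},\ \exists^{\ge i}x.\,\mathrm{Bool}(\mathit{label},\ \exists^{\ge j}y.\,\mathrm{Bool}(f(x,y)))\big)\\
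\text{slot}&::=&\mathrm{Bool}\big(\mathit{core},\ \exists^{\ge i}x.\,\mathrm{Bool}(\mathit{label},\ \exists^{\ge j}y.\,\mathrm{Bool}(f(y,x)))\big)\\
\text{identity}&::=&\mathrm{Bool}\big(\mathit{core},\ \exists^{\ge i}x.\,\mathrm{Bool}(\mathit{label}),\ \exists^{\ge i}(x,y).\,\mathrm{Bool}(f(x,y),f(y,x))\big)
\end{array}
$$

**Fig. 1.** Formulas of the Three Disciplines

We let $\Delta$ range over the *disciplines* field, slot, and identity, and we speak of $\Delta$-formulas. Each $[[B]]$ is equivalent to a formula of each discipline. The same holds for each formula of quantifier depth one, since it depends only on the core and on the number of objects with each label, up to a threshold.

**Example 3.** The formula $\mathsf{Fun}\equiv\neg\exists x.\exists^{\ge2}y.f(x,y)$ is a field formula. Its dual $\mathsf{Inj}\equiv\neg\exists x.\exists^{\ge2}y.f(y,x)$ is a slot formula. The formula $\mathsf{Sym}\equiv\neg\exists(x,y).\,f(x,y)\wedge\neg f(y,x)$ is an identity formula.

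**Summaries.** To count *up to $t$* is to replace each number $i$ by $\min(i,t)$. The *$t$-record* of $x\in V$ consists of the label of $x$ and the number, up to $t$, of cells of each content in the row of $x$. The *$t$-summary* of an environment consists of its core and of the following numbers, each counted up to $t$:

- for fields, the number of objects with each $t$-record;
- for slots, the same with columns in place of rows;
- for identities, the number of objects with each label and the number of links with each content.

Every $\Delta$-formula depends only on the $t$-summary for $\Delta$, for any $t$ at least as large as its counting constants. Conversely, every summary is described by a $\Delta$-formula.

All $\Delta$-formulas are expressible in two-variable logic with counting, $C^2$, with the parameters as constants. This is immediate for fields and slots. For identities, whether there are at least $i$ pairs is determined by the numbers, up to $i$, of objects $x$ with $1,\dots,i-1$, or at least $i$ partners $y$. Constants can be simulated by singleton predicates, and finite satisfiability of $C^2$ is decidable [8]. Hence satisfiability of $\Delta$-formulas is decidable.

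## 4 Eliminating Spatial Conjunction

**Approach.** The proper cells are partitioned into rows, columns, or links, depending on the discipline. A new relation can be chosen independently on the blocks of this partition. We can therefore apply the counting argument behind the elimination of monadic quantifiers [2, 16], first among the blocks and then inside each block.

**Lemma 4.** *If $F$ is a $\Delta$-formula and $f$ is a predicate symbol, then the second-order formula $\exists f.F$ is effectively equivalent to a $\Delta$-formula.*

As in [11, Section 8.2], we express $F_1\circledast F_2$ by quantifying over the two parts of each relation. The requirement that the parts partition the relation has the form $[[B]]$. Lemma 4 thus gives the following theorem.

**Theorem 5.** *For each discipline $\Delta$, the $\Delta$-formulas form a spatial fragment with decidable satisfiability, and $\circledast$ can be eliminated effectively in this fragment.*

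## 5 Undecidability outside the Three Disciplines

In this section $\mathcal P$ is a finite set of arbitrary properties. By adding unused arguments, we assume that they all have the same number $k\ge1$ of relation arguments.

**Definition 6.** Let $x,u,v\in V$ be distinct.

- A *field move* exchanges the contents of $(x,u)$ and $(x,v)$.
- A *slot move* exchanges the contents of $(u,x)$ and $(v,x)$.
- An *identity move* performs both exchanges.

The set $\mathcal P$ *respects $\Delta$ at size $n$* if no $\Delta$-move in an environment of size $n$ changes the truth value of a member of $\mathcal P$. The size $n$ is *undisciplined* for $\mathcal P$ if $\mathcal P$ respects none of the three disciplines at $n$.

A $\Delta$-move preserves the summaries for $\Delta$, so $\Delta$-formulas respect $\Delta$ at every size.

**Example 7.** At sizes $n\ge3$, each formula of Example 3 respects only its own discipline. A slot move and an identity move both turn $\{(u,x),(v,u)\}$ into $\{(v,x),(v,u)\}$, which destroys $\mathsf{Fun}$. The case of $\mathsf{Inj}$ is dual. A field move and a slot move both destroy the symmetry of $\{(x,u),(u,x)\}$.

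A single property can also violate all three disciplines. For "no object has both an incoming and an outgoing $f$-edge", every size $n\ge4$ is undisciplined.

### 5.1 Symmetries with Small Support

A permutation $\alpha$ of $D^2$ acts on environments by carrying the content of each cell $c$ to $\alpha c$. We call $\alpha$ a *symmetry* if it never changes the truth value of a member of $\mathcal P$. Its *support* $\operatorname{supp}\alpha$ is the set of cells that it moves. The symmetries form a group. This group contains the permutations induced by permutations of $V$, in particular the permutation $\tau_{uv}$ induced by exchanging $u$ and $v$.

A size is *$s$-rigid* if every symmetry whose support consists of at most $s$ cells, all of them proper, keeps each proper cell in its own link.

**Lemma 8.** *If $s\ge6$ and $n\ge\max(4s,\ 2\cdot4^k+2)$ is undisciplined, then $n$ is $s$-rigid.*

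### 5.2 Defining Rows and Columns

**Sketch of the construction.** We first want to define $\tau_{uv}$. We can supply the rows and columns of $u$ and $v$ as set variables, but we must also find out which cells correspond to each other. A cell formula can try a few exchanges and ask whether their effect can be compensated by changing the rest of these four sets. Correct exchanges can always be compensated. If a wrong exchange could be compensated in a suitable trial, a commutator would give a symmetry that contradicts rigidity.

**Lemma 9.** *There is a cell formula $\mathsf{Swap}(c,d;\bar\omega)$ with the following property. At every $18$-rigid size $n\ge5$, and for all distinct $u,v\in V$, some values of the variables $\bar\omega$ make $\mathsf{Swap}$ define the graph of $\tau_{uv}$.*

We do not need to recognize the intended values of $\bar\omega$. A cell formula can instead verify that the relation defined by $\mathsf{Swap}$ is a symmetry, and rigidity restricts what any symmetry can do. For $U\subseteq V$, let $T_U$ be the set of cells with an endpoint in $U$.

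**Lemma 10.** *There is a cell formula $\mathsf{Same}(c,d;T,Q)$ with the following property. Let $m\ge2$, let $n\ge m+3$ be $12m$-rigid, and let $Q$ be the set of proper cells. Let $R,U\subseteq V$ be disjoint sets with at most $m$ elements each. Then for all $c,d\in R\times U$:*

1. *$\mathsf{Same}(c,d;T_U,Q)$ holds iff $c$ and $d$ have the same source;*
2. *$\mathsf{Same}(c,d;T_R,Q)$ holds iff $c$ and $d$ have the same target.*

By Lemma 8, the hypotheses on $n$ hold at every undisciplined size $n\ge\max(48m,\ 2\cdot4^k+2)$.

**Theorem 11.** *Let $\mathcal P$ be a finite set of properties with infinitely many undisciplined sizes. Then satisfiability of $\mathrm{SL}(\mathcal P)$ over finite structures is undecidable, and some formula of $\mathrm{SL}(\mathcal P)$ is not eventually equivalent to any first-order formula.*

*Proof.* Let $\mathsf{Grid}(C,T_1,T_2,Q)$ be the cell formula stating that

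- $C$ is nonempty;
- $\mathsf{Same}(\cdot,\cdot;T_1,Q)$ and $\mathsf{Same}(\cdot,\cdot;T_2,Q)$ are equivalence relations on $C$;
- each class of the first relation meets each class of the second in exactly one cell.

Whenever $\mathsf{Grid}$ holds, the subsets $E\subseteq C$ represent exactly the bipartite graphs between the two sets of classes. A first-order sentence $\chi$ about bipartite graphs with nonempty sides translates into a cell formula $\chi^*$, in which a class is represented by any of its cells.

Consider the sentence $\exists C,T_1,T_2,Q,E.\ \mathsf{Grid}\wedge E\subseteq C\wedge\chi^*$. If it holds at some size, then $\chi$ has a finite model. Conversely, if $\chi$ has a finite model, then the sentence holds at every sufficiently large undisciplined size, by Lemma 10 with $C=R\times U$. Translate the sentence by Lemma 2, and add a conjunct $[[B]]$ stating that all its symbols are full. The result is satisfiable iff $\chi$ has a finite model. This is undecidable by Trakhtenbrot's theorem [13], applied to incidence graphs.

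For the second claim, let $G(C,T_1,T_2,Q)$ state that some $E\subseteq C$ meets every class of both relations exactly once. At a large undisciplined size, interpret $C,T_1,T_2,Q$ as $R\times U$, $T_U$, $T_R$, and the set of proper cells, and let all other symbols be full. The translation of $G$ then holds iff $|R|=|U|$.

All relations of this environment are definable without quantifiers from the parameters and the unary predicates $R$ and $U$. For $|U|=q$ and $n\ge3q+1$, a first-order formula of quantifier rank $q$ therefore cannot distinguish $|R|=q$ from $|R|=q+1$. ∎

## 6 Classifying the Spatial Fragments

It remains to pass from invariance under moves to the syntax of Figure 1. A first-order formula may use many variables. It might also conceivably respect different disciplines at different sizes. The next proposition deals with both difficulties.

**Proposition 12.** *For every first-order formula $\varphi$ there are $t$ and $n_0$ such that the following hold for all disciplines $\Delta$ and $\Delta'$.*

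1. *Two environments with the same $t$-summary for $\Delta$ agree on $\varphi$, provided that both have size at least $n_0$ and $\varphi$ respects $\Delta$ at both sizes.*
2. *If $\varphi$ respects $\Delta$ at a size $n\ge n_0$ and respects $\Delta'$ at some size $n'\ge n$, then $\varphi$ respects $\Delta'$ at size $n$.*

**Theorem 13 (Classification).** *Let $\mathcal P$ be a set of first-order formulas with binary predicates and with free variables among the parameters. Over finite structures, the following are equivalent.*

1. *Every formula of $\mathrm{SL}(\mathcal P)$ is equivalent to a first-order formula.*
2. *For every finite $\mathcal P_0\subseteq\mathcal P$, satisfiability of $\mathrm{SL}(\mathcal P_0)$ is decidable.*
3. *There is one discipline $\Delta$ such that every member of $\mathcal P$ is eventually equivalent to a $\Delta$-formula.*

*Proof.* Assume (3) and fix a finite $\mathcal P_0\subseteq\mathcal P$. Its members agree with fixed $\Delta$-formulas from some size $n_1$ on. Since $\circledast$ preserves the domain, Theorem 5 translates every formula of $\mathrm{SL}(\mathcal P_0)$ into a $\Delta$-formula that agrees with it from size $n_1$ on. The condition $n\ge n_1$ is itself a $\Delta$-formula. Below $n_1$ there are finitely many isomorphism types in any finite vocabulary, and these can be checked and described in first-order logic. This proves (1) and (2).

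Now assume (1) or (2), and fix a finite $\mathcal P_0\subseteq\mathcal P$. By Theorem 11, $\mathcal P_0$ respects some discipline at every large size. Choose a discipline $\Delta'$ that it respects at infinitely many sizes. By Proposition 12(2), each member of $\mathcal P_0$ respects $\Delta'$ at all large sizes. By Proposition 12(1), each member is eventually equivalent to a $\Delta'$-formula.

Thus (3) holds for all finite subsets of $\mathcal P$. If it failed for $\mathcal P$, we could choose one counterexample for each discipline and obtain a subset of at most three formulas for which it fails. ∎

Combining Theorems 5, 11, and 13 with Example 7, we obtain the following.

**Corollary 14.** *Up to eventual equivalence, every spatial fragment is contained in the field, the slot, or the identity formulas, and these three fragments are pairwise incomparable. Moreover, adding to the $\Delta$-formulas any property that fails to respect $\Delta$ at infinitely many sizes generates an undecidable logic.*

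In particular, every spatial fragment is eventually contained in $C^2$ with constants, although Definition 1 places no bound on the number of variables.

## 7 Further Remarks

### 7.1 Deciding the Criterion for Two-Variable Formulas

The role logic $\mathrm{RL}^2$ of [11] has the expressive power of $C^2$. For a finite set $\mathcal P$ of $C^2$ formulas, with the parameters as constants, the conditions of Theorem 13 are decidable.

To see this, name the three objects of a $\Delta$-move by new constants. The relations after the move have quantifier-free definitions in terms of the relations before it. Hence "this move changes the truth value of some member of $\mathcal P$" is a $C^2$ sentence with constants. Kopczyński and Tan [9, Theorem 2.1] compute, for any $C^2$ sentence, a Presburger formula that defines the cardinalities of its finite models. We can therefore decide whether $\mathcal P$ respects $\Delta$ at all but finitely many sizes. By Proposition 12(1), condition (3) holds iff this is the case for some $\Delta$.

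### 7.2 Non-splittable Predicates

Kuncak and Rinard suggest exempting some predicates from splitting [11, Section 8.1]. Theorem 5 remains true in that setting, because we then quantify only over the parts of the splittable predicates. The resulting equivalences hold for every interpretation of a non-splittable symbol $g$. We may thus substitute for $g(x,y)$ any formula over non-splittable symbols, such as $A(x)$ or $B(y)$.

When the roles $A$ and $B$ are non-splittable, "every $A$ object is a closed record $f\to B$" becomes a field formula. The dual constraint becomes a slot formula, and $\forall x\forall y.\,A(x)\wedge f(x,y)\Rightarrow h(y,x)$ becomes an identity formula. Role constraints of any one kind can therefore be combined by $\circledast$ and negation over the whole heap.

## 8 Further Related Work

The closest results are the depth-one elimination of [11] and the depth-two undecidability of [12, Proposition 6]. The latter uses particular depth-two formulas to relate objects to tuples. Theorem 11 shows that any property with infinitely many undisciplined sizes can take their place. Dawar, Gardner, and Ghelli [4] and Antonopoulos and Dawar [1] study edge splitting together with full first-order quantification on graphs, and compare the resulting logic with monadic second-order logic.

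Elimination of second-order quantifiers from monadic formulas goes back to Löwenheim, Skolem, and Behmann [2]; see Wernhard [16]. The method of Lemma 4 is standard. It also underlies the agreement of first-order and monadic second-order logic on structures of bounded tree-depth [6]. The new part of Theorem 13 is that no other spatial fragments exist.

Shelah showed that on infinite domains there are just four first-order definable second-order quantifiers, up to mutual interpretability [14]. He later studied the finite case [15]. There the first-order language is unrestricted and the range of the second-order quantifier varies. Here the quantifier ranges over all binary relations, and the formulas to which it may be applied vary.

Producing short cycles as commutators of permutations with almost disjoint supports is a classical technique of Jordan and Bochert; see [5]. The first step in the proof of Proposition 12 is a form of the known limitation of bounded-depth circuits on symmetric functions [7].

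## 9 Conclusions

We have classified the sets of first-order formulas that admit the elimination of spatial conjunction. The classification covers finite structures with predicates of arity at most two, in the presence of boolean operations, renaming, and inclusions between relations. Up to eventual equivalence, fields, slots, and identities give the only maximal choices, and every other choice leads to undecidability. We leave open the classification for predicates of higher arity and for infinite structures.

## A Appendix: Correctness of the Classification

**Lemma 4.** *If $F$ is a $\Delta$-formula, then $\exists f.F$ is effectively equivalent to a $\Delta$-formula.*

*Proof.* We use the following observation.

$(*)$ Let the elements of finite sets $X$ and $X'$ be divided into kinds, with the numbers of each kind agreeing up to $rt$. If each kind of $X$ is divided into at most $r$ subkinds, then $X'$ can be divided so that the numbers of each subkind agree up to $t$.

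Indeed, if a kind has equally many elements in both sets, copy its division. Otherwise it has at least $rt$ elements in both, so some subkind has at least $t$ elements in $X$. Give each subkind in $X'$ its number in $X$, counted up to $t$, and put the remaining elements into that large subkind.

Let $F$ depend only on the $t$-summary in the vocabulary $L\cup\{f\}$, where $f\notin L$. Let $e$ and $e'$ be $L$-environments with the same $rt$-summary, for $r\ge2$ chosen below, and let $\hat e$ expand $e$ by an interpretation of $f$. We construct an expansion of $e'$ with the same $t$-summary as $\hat e$. On the core we copy $f$ from $\hat e$.

For fields, let $r$ be the number of $t$-records over $L\cup\{f\}$. Apply $(*)$ to the objects, taking $2t$-records over $L$ as kinds and $t$-records in $\hat e$ as subkinds. Each object $x'$ of $e'$ is assigned the $t$-record in $\hat e$ of some object $x$ that has the same $2t$-record over $L$ as $x'$. Copy $f$ from the label of $x$ to the label of $x'$, and apply $(*)$ with two subkinds to their rows. This realizes the assigned record at $x'$. Different objects use disjoint cells, so the choices are compatible. Slots are dual.

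For identities, take $r=\max(4,2^{2p+1})$. Apply $(*)$ separately to the objects with their labels and to the links with their contents.

It follows that $\exists f.F$ depends only on the $rt$-summary. For each of the finitely many summaries we can decide whether it has a model, find one if it does, and evaluate $\exists f.F$ on that model. ∎

**Commutators.** We compose permutations from right to left. For permutations $\alpha,\beta$ put $I=\operatorname{supp}\alpha\cap\operatorname{supp}\beta$ and $\gamma=\beta\alpha\beta^{-1}\alpha^{-1}$. Direct evaluation gives two facts.

- **(C1)** $\operatorname{supp}\gamma\subseteq I\cup\alpha I\cup\beta I$.
- **(C2)** If $\alpha I$ and $\beta I$ are disjoint from $I$, then $\gamma$ is the product of the 3-cycles $(\alpha i\ \ i\ \ \beta i)$ for $i\in I$.

**Lemma 8.** *If $s\ge6$ and $n\ge\max(4s,\ 2\cdot4^k+2)$ is undisciplined, then $n$ is $s$-rigid.*

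*Proof.* Suppose that the support of a symmetry $\alpha$ consists of at most $s$ proper cells, and that $\alpha$ maps $c=(x,y)$ to $d\notin\{c,\bar c\}$. Let $W$ be the set of endpoints of the support, so $|W|\le2s$. Choose a permutation $\pi$ of $V$ that fixes $x$ and $y$ and maps the rest of $W$ outside $W$. Put $\beta=\pi\alpha\pi^{-1}$. Then $c\in I\subseteq\{c,\bar c\}$, and $\gamma$ is a symmetry. There are three cases.

(a) If $\alpha\bar c=\bar c$, then $\gamma=(d\ \ c\ \ \pi d)$ by (C2).

(b) If $\alpha\bar c=\bar d$, then $\gamma=(d\ \ c\ \ \pi d)(\bar d\ \ \bar c\ \ \pi\bar d)$ by (C2).

(c) Otherwise $\bar d\notin\alpha I$. The cell $\bar d$ has an endpoint in $W\setminus\{x,y\}$, so it is not in $I\cup\beta I$ either. By (C1), $\gamma$ fixes $\bar d$. Further, $\gamma d=\beta\alpha\beta^{-1}c$. If $\beta^{-1}c\notin I$, then $\gamma d=c$. If $\beta^{-1}c=\bar c$, then also $\alpha\bar c=c$, and $\gamma d=\pi d$. In both cases $\gamma$ moves $d$ out of its link. Its support consists of at most six proper cells. Replacing $\alpha$ by $\gamma$ and $c$ by $d$ brings us to case (a).

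It remains to treat (a) and (b). In case (b), each permutation of cells below is understood to act simultaneously on their converses.

Put $r=4^k$. Form copies $d_1,\dots,d_r$ of $d$ by replacing its endpoints outside $\{x,y\}$ with objects outside $\{x,y\}$, using no such object twice. Conjugating $\gamma$ by permutations of $V$ shows that every cycle $(d_i\ \ c\ \ d_j)$ with $i\ne j$ is a symmetry. These cycles generate the alternating group on $\{c,d_1,\dots,d_r\}$.

In any environment, two of these $r+1$ cells have equal contents and also have converses with equal contents. So $(d_1\ d_2)$ acts on that environment in the same way as some even permutation. Hence $(d_1\ d_2)$ is a symmetry.

If $d$ has an endpoint in $\{x,y\}$, this symmetry is a field or slot move in case (a), and an identity move in case (b). Otherwise, by conjugation, every transposition of two proper cells without a common endpoint is a symmetry. Take two cells $a,b$ in one row and a proper cell $h$ that shares no endpoint with them. Then $(a\ b)=(a\ h)(b\ h)(a\ h)$ is a symmetry. It is a field move in case (a) and an identity move in case (b).

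All moves of one discipline are conjugate under permutations of $V$. So $\mathcal P$ respects a discipline at $n$, a contradiction. ∎

**Lemma 9.** *There is a cell formula $\mathsf{Swap}(c,d;\bar\omega)$ that, at every $18$-rigid size $n\ge5$, defines each $\tau_{uv}$ for suitable values of $\bar\omega$.*

*Proof.* Put $V'=V\setminus\{u,v\}$ and

$$X_1=V'\times\{u\},\quad X_2=V'\times\{v\},\quad X_3=\{u\}\times V',\quad X_4=\{v\}\times V'.$$

Let $X$ be the union of these sets. Outside $X$, the permutation $\tau_{uv}$ acts as a product $\kappa$ of $2p+2$ disjoint transpositions, whose cells have their endpoints among $u,v,z_1,\dots,z_p$. The variables $\bar\omega$ hold $X_1,\dots,X_4$ and the cells of these transpositions.

A *trial* is a product $\sigma$ of at most nine disjoint transpositions, each between $X_1$ and $X_2$ or between $X_3$ and $X_4$. Given $\sigma$, put $S=X\setminus\operatorname{supp}\sigma$ and $\rho=\kappa\sigma$. Write $\mathrm{Val}(e)$ for the tuple of truth values of the members of $\mathcal P$ in $e$. The trial is *completable* if

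$$\forall A\ \exists A'\ \forall E.\quad \mathrm{Val}(E\cup A)=\mathrm{Val}(\rho E\cup A'),\tag{1}$$

where $A,A'$ assign contents to $S$ and $E$ assigns contents to $D^2\setminus S$.

Call $a,b\in X$ *partners* if, for any eight cells of $X$, some completable trial exchanges $a$ with $b$ and moves those eight cells. A trial is given by boundedly many cells, and an assignment is given by $k$ sets. Being partners is therefore expressible by a cell formula.

Let $\mathsf{Swap}$ relate partners inside $X$ and define $\kappa$ outside $X$. We show that $a$ and $b$ are partners iff $b=\tau_{uv}a$.

Suppose that $b=\tau_{uv}a$. Given eight cells, let $\sigma$ consist of the transpositions of $\tau_{uv}$ that involve $a$ or one of those cells. Then $\tau_{uv}$ preserves $S$ and agrees with $\rho$ outside $S$. So (1) holds with $A'=\tau_{uv}A$.

Conversely, suppose that $a$ and $b$ are partners and $b\ne\tau_{uv}a$. Then the endpoint $x\in V'$ of $a$ differs from the endpoint $w\in V'$ of $b$. Choose $x'\in V'\setminus\{x,w\}$ and put $\theta=\tau_{xx'}$. Take a completable trial $\sigma$ that exchanges $a$ with $b$ and moves the eight cells of $X$ with endpoint $x$ or $x'$.

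Now $\theta$ fixes $S$ pointwise. Hence $\mathrm{Val}(\theta E\cup A'')=\mathrm{Val}(E\cup A'')$ for all $E$ and all assignments $A''$ to $S$. Given $A$, choose $A'$ by (1). Since $\rho^2=1$, we have

$$\mathrm{Val}(\rho\theta\rho E\cup A)=\mathrm{Val}(\theta\rho E\cup A')=\mathrm{Val}(\rho E\cup A')=\mathrm{Val}(E\cup A).$$

Thus $\rho\theta\rho$ is a symmetry, and so is $\rho\theta\rho\theta$. The latter equals $\sigma\theta\sigma\theta$, because the support of $\kappa$ is disjoint from those of $\sigma$ and $\theta$.

Since $\theta$ preserves $\operatorname{supp}\sigma$, the support of $\sigma\theta\sigma\theta$ consists of at most $18$ proper cells. This symmetry maps $\theta a$ to $\sigma\theta b=\sigma b=a$. The cells $\theta a$ and $a$ lie in different links, which contradicts $18$-rigidity. ∎

**Lemma 10.** *Let $m\ge2$, let $n\ge m+3$ be $12m$-rigid, let $Q$ be the set of proper cells, and let $R,U\subseteq V$ be disjoint sets with at most $m$ elements each. A fixed cell formula $\mathsf{Same}(c,d;T,Q)$ defines on $R\times U$ equality of sources when $T=T_U$, and equality of targets when $T=T_R$.*

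*Proof.* The formula $\mathsf{Same}(c,d;T,Q)$ states that either $c=d$, or for some $\bar\omega$ the relation $\mathsf{Swap}(\cdot,\cdot;\bar\omega)$ is the graph of an involution $\alpha$ such that

$$\alpha\text{ is a symmetry},\qquad \alpha Q=Q,\qquad \operatorname{supp}\alpha\subseteq T,\qquad \alpha c=d.$$

Being a symmetry is expressed by quantifying over $k$ sets and their images under $\alpha$.

Let $T=T_U$, and let $c=(x,u)$ and $d=(w,v)$ be distinct cells of $R\times U$. If $x=w$, then $\alpha=\tau_{uv}$ is a witness, by Lemma 9.

Suppose that $x\ne w$ and that some witness $\alpha$ exists. Choose $x'\in V\setminus(U\cup\{x,w\})$ and put $\theta=\tau_{xx'}$. A cell in both $\operatorname{supp}\alpha$ and $\operatorname{supp}\theta$ has one endpoint in $U$ and the other in $\{x,x'\}$. There are at most $4m$ such cells, and all are proper. By (C1) and $\alpha Q=Q$, the support of the symmetry $\alpha\theta\alpha\theta$ consists of at most $12m$ proper cells. This symmetry maps $\theta c=(x',u)$ to $\alpha\theta d=\alpha d=c$, which contradicts rigidity.

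The case $T=T_R$ is dual. ∎

**Proposition 12.** *For every first-order $\varphi$ there are $t$ and $n_0$ such that (1) across the sizes $n\ge n_0$ at which $\varphi$ respects $\Delta$, its truth depends only on the $t$-summary for $\Delta$, and (2) at each such size $n$, it also respects every discipline that it respects at some size $n'\ge n$.*

*Proof.* Write $\varphi$ without counting quantifiers. Let $q\ge1$ bound its quantifier rank, put $\ell=2^q$, and let $\nu$ be the number of possible contents of a cell. Throughout, "large" depends only on $\varphi$.

A *run* is a sequence $y_1,\dots,y_h$ of distinct objects of $V$ with equal labels such that

- for each $w\in V$ outside the run, the contents of $(w,y_i)$ and of $(y_i,w)$ do not depend on $i$;
- for $i\ne j$, the content of $(y_i,y_j)$ depends only on whether $i<j$.

Duplicator wins the $q$-round Ehrenfeucht–Fraïssé game on any two linear orders of length at least $\ell$ [13]. Playing this strategy on a run, and the identity elsewhere, gives the following fact.

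**(R)** Changing the length of a run from one value at least $\ell$ to another does not change the truth of $\varphi$.

Let $\varphi$ respect $\Delta$ at a large size $n$. Slots are dual to fields, so we treat fields and identities. For fields, a *place* is a proper cell and a *pool* is a row. For identities, a place is a link, and all links form one pool.

*Rearranging a pool.* For fields, the contents of a pool can be permuted arbitrarily without changing $\varphi$.

For identities, the moves transpose adjacent links, so they realize every permutation of the links with some choice of orientations. Since $n$ is large, two objects $u,v$ have equal labels. Then $\tau_{uv}$ acts on the environment as a product of identity moves and the reversal of the link between $u$ and $v$. So this reversal preserves $\varphi$. Conjugating by identity moves, which preserve labels, allows us to reverse any link. We may thus permute and orient the links arbitrarily.

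A *transfer at level $j$* changes the content of one place from $\delta$ to $\delta'\ne\delta$, in a pool where $\delta$ occurs more than $j$ times and $\delta'$ occurs at least $j$ times.

*Step 1. For fields, transfers at level $M=\lceil n^{1/(2\nu)}\rceil$ preserve $\varphi$.*

Select $M$ cells of the row with content $\delta$ and $M-1$ with content $\delta'$. Let their contents vary over $\{\delta,\delta'\}$, and fix all other cells. Then $\varphi$ is a symmetric boolean function of $2M-1$ bits. It is computed by an unbounded fan-in circuit of constant depth and size $n^{O(1)}$.

If the transfer changes $\varphi$, this function differs at weights $M-1$ and $M$. Its average sensitivity is then at least $M\binom{2M-1}{M}2^{-(2M-1)}=\Omega(\sqrt M)$. By Boppana's theorem [3], a circuit of size $S$ and constant depth $d$ has average sensitivity $O((\log S)^{d-1})$. This is a contradiction for large $n$.

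*Step 2. Given $K\subseteq V$ with $|K|\le3$, we can create a run $Y$ of length $2\ell+1$ disjoint from $K$. The changes leave the cells of $K^2$ untouched, and they preserve $\varphi$ whatever those cells contain.*

For fields, apply Step 1 to each row outside $K$ until at most one content occurs in it more than $M$ times. The label of such an object, together with the exact numbers of the contents in its row, then takes only $O((M+1)^{\nu-1})=O(\sqrt n)$ values. Choose $2\ell+1$ objects outside $K$ that agree on these data, and let $Y$ list them.

For each $w\in V\setminus Y$, rearrange the part of its row outside $K^2$ so that a most frequent content fills $\{w\}\times Y$. Rearrange the rows of $Y$ so that one common most frequent content fills the proper cells of $Y^2$, and so that these rows agree on $V\setminus Y$.

For identities, choose $Y$ outside $K$ with equal labels. Only $O(n)$ links meet $Y$, whereas some content occurs on $\Omega(n^2)$ links outside $K^2$. Move that content onto all links that meet $Y$. Orient these links along a linear order of $V$ in which $Y$ is an interval.

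*Step 3. Transfers at level $\ell$ preserve $\varphi$.*

Let such a transfer take $e$ to $e'$. For fields let $x$ be the source of the affected row, and for identities choose any $x\in V$. Apply Step 2 to $e$ with $K=\{x\}$.

Next rearrange the pool so that the places from $x$ to the first $\ell+1$ members of $Y$ carry $\delta$, and the places from $x$ to the last $\ell$ members carry $\delta'$. For identities, we take these contents from links that do not meet $Y$ and orient them uniformly. Enough such links remain, because Step 2 used only $O(n)$ copies of a content that occurs $\Omega(n^2)$ times.

Call the result $e_1$. Obtain $e_1'$ by changing the place from $x$ to the middle member of $Y$ to $\delta'$, with the same orientation as the last $\ell$ places. The environment $e_1'$ arises from $e'$ by a rearrangement of the affected pool and the same changes in all other pools. So $\varphi$ agrees on $e$ and $e_1$, and also on $e'$ and $e_1'$.

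In $e_1$ the sequence $Y$ consists of two runs of lengths $\ell+1$ and $\ell$. In $e_1'$ these runs have lengths $\ell$ and $\ell+1$. Two applications of (R) show that $\varphi$ agrees on $e_1$ and $e_1'$.

*Step 4. Proof of (1).*

Put $h=\nu^2\ell+2$ and $t=h+\ell$. Consider two environments as in (1) with the same $t$-summary. Let the *type* of an object be its $\ell$-record for fields, and its label for identities. The numbers of objects of each type agree up to $t$. Since the sizes are large, some type has at least $t$ objects in both environments. In each environment choose a list $K$ of $h$ objects of that type.

Fix an order of the contents. In each pool, call the first content that occurs at least $\ell$ times *dominant*. By Step 3, we may reduce every other content to its number counted up to $\ell$. At most $\nu^2\ell$ places of each pool are then non-dominant.

For fields, put the non-dominant contents of the row of $x$ on $\{x\}\times(K\setminus\{x\})$. Do so in a way that depends only on the type of $x$ and on its position in $K$, if it has one. For identities, put the non-dominant contents on links inside $K$ in a fixed way. Orient all other links along a linear order that starts with $K$ and then lists the remaining objects type by type, in a fixed order of types.

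Now the objects outside $K$ of each type form a run. The two environments differ only in the lengths of these runs, and the lengths agree up to $\ell$. By (R), they agree on $\varphi$.

*Step 5. Proof of (2).*

Let $\varphi$ respect $\Delta'$ at size $n'\ge n$. Let $e$ have size $n$, and let $\mu$ be a $\Delta'$-move on a set $K$ of three objects. Apply Step 2 for $\Delta$ with this $K$, obtaining $e_1$. Since $\mu$ changes only cells of $K^2$, the same changes take $\mu e$ to $\mu e_1$. They preserve $\varphi$ in both cases.

The environments $e_1$ and $\mu e_1$ have a common run disjoint from $K$. Lengthen it until the size is $n'$, obtaining $e_2$ and $\mu e_2$. By (R), this preserves $\varphi$ in both environments. Since $\varphi$ respects $\Delta'$ at size $n'$, it agrees on $e_2$ and $\mu e_2$. It therefore agrees on $e$ and $\mu e$. ∎
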